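\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ep}{\varepsilon}
\newcommand{\C}{\mathcal C}
\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathsf d}
\newcommand{\hX}{\widehat X}

\title{Synchronization and Chaos for Penalized Nonreversible Langevin on Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when two copies of penalized nonreversible Langevin dynamics, driven by the same Brownian motion, approach each other. The constraint set $\C$ is a convex polygon, the potential is $f+\operatorname{dist}(\cdot,\C)^2/\delta$, and the skew matrix is constant with coefficient $a$. For smooth $f$ and all but finitely many $a$, the top Lyapunov exponent equals $\Gamma(a)\log(1/\delta)+\mathcal O(\sqrt{\log(1/\delta)})$, where $\Gamma(a)$ is an explicit sum over the vertices. For small $\delta$, the two copies merge almost surely if $\Gamma(a)<0$, and almost surely do not merge if $\Gamma(a)>0$. On a rectangle, and hence on the planar $\ell^1$ ball, the transition occurs exactly at $|a|=1$ for every $f$. Thus a strongly convex potential and a constant skew matrix can produce an arbitrarily large positive Lyapunov exponent, and then no choice of norm makes the synchronous coupling contract. The formula also holds for the Euler scheme as the stepsize tends to zero. For the uniform law on a disc, no such transition occurs.
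\end{abstract}

\section{Introduction}

We study a sampler for the density
\begin{equation}
p(x)=\frac{e^{-f(x)}}{\int_\C e^{-f}},\qquad x\in\C,
\end{equation}
on a compact convex set $\C\subset\R^2$. The penalty method of G\"urb\"uzbalaban, Hu, and Zhu~\cite{GHZ} replaces $p$ by the law $\pi_\delta\propto e^{-V_\delta}$ on the whole space, where $V_\delta=f+\operatorname{dist}(\cdot,\C)^2/\delta$. A skew symmetric drift preserves a Gibbs law and can speed up convergence to it~\cite{HHS,LNP}; a reflected version is studied in~\cite{DFT}. Ali, Dong, and Wang~\cite{ADW} combined the penalty with the skew drift. In the plane, with a constant matrix, their diffusion is
\begin{equation}
\label{eq:sde}
dX_t=-(I+J_a)\nabla V_\delta(X_t)\,dt+\sqrt2\,dW_t,\qquad J_a=\begin{pmatrix}0&a\\-a&0\end{pmatrix}.
\end{equation}

The Wasserstein bounds in~\cite{ADW} use the synchronous coupling, that is, two solutions $X^x$ and $X^y$ with different starting points and the same noise. They assume that the drift contracts a suitably chosen quadratic norm~\cite[Assumption~11]{ADW}. In a stiff quadratic model, the same paper finds that the slow rate improves by the factor $1+a^2$, which favors large $|a|$. This raises a question that does not depend on any choice of norm. For an actual constraint set and small $\delta$, for which $a$ do the coupled solutions approach each other at all? Criteria for uniform contraction, such as those of Monmarch\'e~\cite{Mon}, do not decide this, because a flow that expands in some places may still contract on average.

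The closest results concern normally reflected Brownian motion, which corresponds to $f=0$, $a=0$, and $\delta=0$. Cranston and Le Jan~\cite{CLJ} studied its synchronous coupling in convex domains. Burdzy and Chen~\cite{BC} proved that the distance tends to zero in polygonal domains. Burdzy, Chen, and Jones~\cite{BCJ} gave a formula for the exponential rate in smooth planar domains, based on the observation that contact with the boundary projects the difference of the two solutions onto the tangent line. For oblique reflection, alternating contacts with the two sides of a corner can enlarge this difference. That mechanism underlies the nonuniqueness results of Bernard and El Kharroubi~\cite{BEK} and of Bass and Burdzy~\cite{BB} for solutions started at a vertex. We use both observations.

For equations with additive noise, synchronization is closely tied to the sign of the top Lyapunov exponent~\cite{Bax,FGS}. Positive exponents are usually difficult to establish. Chemnitz and Engel~\cite{CE} obtained one for the Hopf normal form under large shear. We know of no earlier example in which the drift is a constant matrix $-(I+J_a)$ applied to the gradient of a strongly convex function.

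The paper makes the following contributions.
\begin{itemize}
\item We compute the leading term of the top Lyapunov exponent of~\eqref{eq:sde} on every convex polygon. It has order $\log(1/\delta)$ and depends on $f$ only through the values of $p$ at the vertices.
\item We show that the sign of this term decides whether coupled solutions merge. On rectangles the threshold is $|a|=1$. Nonconvex potentials synchronize below it, and strongly convex potentials fail to synchronize above it.
\item We extend the formula to the Euler scheme, and we show that on the disc with $f=0$ the exponent is negative for every fixed $a$ and small $\delta$.
\end{itemize}

Section~\ref{sec:exponent} gives the results on the exponent, and Section~\ref{sec:coupling} treats the coupling and the Euler scheme. The proofs are in the appendices.

Except in Section~\ref{sec:disc}, $\C$ is a convex polygon with edges $e_1,\dots,e_N$ in cyclic order and outer unit normals $n_1,\dots,n_N$. The edges $e_i$ and $e_{i+1}$ meet at the vertex $v_i$, with interior angle $\xi_i\in(0,\pi)$. Without a subscript, $\pi$ denotes the number.

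\begin{assumption}
\label{ass:f}
The function $f\in C^2(\R^2)$ has a bounded Lipschitz Hessian.
\end{assumption}

\begin{assumption}
\label{ass:a}
We have $a\neq0$ and $\langle n_j,(I+J_a)n_i\rangle\neq0$ for all $i,j$.
\end{assumption}

Assumption~\ref{ass:a} excludes finitely many values of $a$. For a rectangle it excludes only $a=0$. The linearization of~\eqref{eq:sde} and its top Lyapunov exponent are
\begin{equation}
\label{eq:linear}
\dot Y_t=-M(X_t)Y_t,\quad Y_0=I,\qquad M:=(I+J_a)\nabla^2V_\delta,\qquad \lambda_\delta:=\lim_{t\to\infty}\frac1t\log\|Y_t\|.
\end{equation}
With $\theta_t=Y_t\theta_0/|Y_t\theta_0|$, the pair $(X_t,\theta_t)$ is a Markov process. For a probability law $\nu$ on its state space, put
\begin{equation}
\Lambda(\nu):=-\int\langle\theta,M(x)\theta\rangle\,\nu(dx,d\theta).
\end{equation}
The next lemma is the Furstenberg--Khasminskii formula~\cite{Arn}. We include a proof because $M$ is discontinuous.

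\begin{lemma}
\label{lem:FK}
Under Assumption~\ref{ass:f} and for small $\delta$, the limit $\lambda_\delta$ exists almost surely and is a constant independent of $X_0$. Every invariant law $\nu$ of $(X_t,\theta_t)$ has first marginal $\pi_\delta$, and at least one satisfies $\Lambda(\nu)=\lambda_\delta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:FK}.
\end{proof}

\section{Lyapunov Exponent for Small Penalty Parameters}
\label{sec:exponent}

\subsection{Polygonal Case}

Define
\begin{equation}
\label{eq:Gamma}
\Gamma(a):=\sum_{i=1}^N\frac{p(v_i)}{2\xi_i}\log\left|\cos^2\xi_i-a^2\sin^2\xi_i\right|.
\end{equation}

\begin{theorem}
\label{thm:main}
Suppose Assumptions~\ref{ass:f} and~\ref{ass:a} hold. There are $C,\delta_0>0$, depending on $\C$, $f$, and $a$, such that for $0<\delta\leq\delta_0$,
\begin{equation}
\label{eq:main}
\left|\lambda_\delta-\Gamma(a)\log\frac1\delta\right|\leq C\sqrt{\log\frac1\delta}.
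\end{equation}
The same bound holds with $\Lambda(\nu)$ in place of $\lambda_\delta$, for every invariant law $\nu$ of $(X_t,\theta_t)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

The formula has a simple heuristic reading. A long contact with $e_i$ projects a tangent vector onto the direction of $e_i$ along $w_i:=(I+J_a)n_i$. A round trip between $e_i$ and $e_{i+1}$ therefore multiplies it by $\cos^2\xi_i-a^2\sin^2\xi_i$. At distance $r$ from $v_i$, such round trips occur at rate $p(v_i)\,dr/(\xi_ir)$, and the penalty cuts off this integral at $r\approx\sqrt\delta$.

The difficulty is the lower bound. A tangent vector that arrives at $e_i$ almost parallel to $w_i$ shrinks at a rate of order $1/\delta$ during the contact. Rare events of this kind could outweigh a gain of order $\log(1/\delta)$. We exclude this with a H\"older estimate for the stationary law of the direction near $w_i$, given in Lemma~\ref{lem:holder}.

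On every polygon, $\Gamma(a)<0$ for $|a|<1$, and $\Gamma(a)\to+\infty$ as $|a|\to\infty$. Setting $\xi_i=\pi/2$ in~\eqref{eq:Gamma} shows that the range $|a|<1$ is sharp.

\begin{corollary}
\label{cor:rect}
Let $\C$ be a rectangle, let $a\neq0$, and suppose Assumption~\ref{ass:f} holds. Then
\begin{equation}
\lim_{\delta\to0}\frac{\lambda_\delta}{\log(1/\delta)}=\frac2\pi\,\log|a|\sum_{i=1}^4p(v_i).
\end{equation}
In particular, $\lambda_\delta\to-\infty$ if $|a|<1$, and $\lambda_\delta\to+\infty$ if $|a|>1$.
\end{corollary}

The corollary covers every Gaussian restricted to a square. For example, the regression experiment in~\cite[Section~4.1]{ADW} uses a planar $\ell^1$ ball with $a=0.7$, which is below the threshold. It also applies in higher dimensions to a box with the paired matrix $\operatorname{diag}(J_{a_1},\dots,J_{a_k})$ of~\cite[Section~3.4]{ADW}, when $f$ is a sum of functions of the coordinate pairs. The blocks then evolve independently, so one block with $|a_j|>1$ forces $\lambda_\delta\to+\infty$.

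\subsection{Circular Case}
\label{sec:disc}

On the disc, which has no vertices, the uniform target shows no transition.

\begin{proposition}
\label{prop:disc}
Let $\C$ be the unit disc and $f=0$. For every fixed $a\in\R$, $\limsup_{\delta\to0}\lambda_\delta\leq-4$.
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:disc}.
\end{proof}

In our normalization of time, $-4$ is the exact rate given by~\cite[Theorem~1.2]{BCJ} for normal reflection in the disc.

\section{Synchronous Coupling and the Euler Scheme}
\label{sec:coupling}

The exponent describes infinitesimal perturbations. The next theorem concerns arbitrary pairs of starting points.

\begin{theorem}
\label{thm:coupling}
Suppose Assumptions~\ref{ass:f} and~\ref{ass:a} hold. For all sufficiently small $\delta$ and all $x\neq y$, the following statements hold.
\begin{enumerate}[(a)]
\item If $\Gamma(a)<0$, then almost surely $|X_t^x-X_t^y|\to0$ exponentially fast.
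\item If $\Gamma(a)>0$, then almost surely $\limsup_{t\to\infty}|X^x_t-X^y_t|>0$. Moreover, for every $t\geq0$,
\begin{equation}
\label{eq:growth}
\sup_{x'\neq y'}\frac{\E|X_t^{x'}-X_t^{y'}|}{|x'-y'|}\geq\frac12e^{\lambda_\delta t}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:coupling}.
\end{proof}

In case (b), the synchronous coupling contracts no norm, even in expectation. In particular, \cite[Assumption~11]{ADW} cannot hold. The sampler may nevertheless mix well. If $\nabla^2f\succeq\mu I$ with $\mu>0$, the Poincar\'e inequality for $\pi_\delta$ gives $L^2$ convergence at rate $\mu$ for every $a$ and $\delta$.

We next consider the algorithm
\begin{equation}
\label{eq:euler}
x_{k+1}=x_k-\eta(I+J_a)\nabla V_\delta(x_k)+\sqrt2\,(W_{(k+1)\eta}-W_{k\eta}).
\end{equation}
For small $\delta$ and then small $\eta$, it is ergodic. Its exponent per unit time is
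$$
\lambda_{\delta,\eta}:=\lim_{k\to\infty}\frac1{k\eta}\log\left\|(I-\eta M(x_{k-1}))\cdots(I-\eta M(x_0))\right\|.
$$

\begin{corollary}
\label{cor:euler}
Under the hypotheses of Theorem~\ref{thm:main}, the bound~\eqref{eq:main} remains true when $\lambda_\delta$ is replaced by $\liminf_{\eta\to0}\lambda_{\delta,\eta}$ or by $\limsup_{\eta\to0}\lambda_{\delta,\eta}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{pf:euler}.
\end{proof}

Hence the instability for $\Gamma(a)>0$ cannot be removed by reducing the stepsize.

\section{Conclusion}

On a polygon with a strong penalty, the vertices determine the pathwise stability of nonreversible Langevin dynamics through the sum $\Gamma(a)$. Convexity of $f$ is neither necessary nor sufficient for synchronization. On a rectangle, an analysis based on contraction of the synchronous coupling is limited to $|a|\leq1$ as $\delta\to0$, and in that range the factor $1+a^2$ is at most two. Our results keep $a$ fixed. They do not cover coefficients that grow as $\delta\to0$, or polytopes in higher dimensions that are not products of polygons.

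\appendix

\section{Technical Details}

Put $\ep=\sqrt{\delta/2}$ and $\ell=\log(1/\ep)$, and assume throughout that $\ep$ is small. The positive constants $c,C$ depend only on $\C$, $f$, and $a$, while $C_\delta$ may also depend on $\delta$. Let $\dd(x)$ be the distance from $x$ to $\C$, let $r(x)$ be the distance to the nearest vertex, and set
$$
\C_k:=\{x:\dd(x)\leq k\ep\sqrt\ell\}.
$$
Since $V_\delta=f+\dd^2/(2\ep^2)$, the density $p_\delta$ of $\pi_\delta$ satisfies
\begin{equation}
\label{eq:density}
p_\delta\leq Ce^{-\dd^2/(4\ep^2)},\qquad p_\delta=p+\mathcal O(\ep)\ \text{ on }\C,\qquad \pi_\delta(\R^2\setminus\C_4)\leq C\ep^4.
\end{equation}
The plane splits into \emph{cells}: the polygon, the half strips $E_i=\{x+tn_i:x\in e_i,\ t>0\}$, and the cones $F_i$ of points whose projection onto $\C$ is $v_i$. In the interiors of the cells,
\begin{equation}
\nabla^2V_\delta=\nabla^2f+\ep^{-2}\Pi,\qquad \Pi=0\ \text{ on }\C,\qquad \Pi=n_in_i^\top\ \text{ on }E_i,\qquad \Pi=I\ \text{ on }F_i.
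\end{equation}
On a cell boundary we give $\Pi$ any adjacent value. Let $\Sigma$ be the finite union of lines that contain the cell boundaries. Solutions of~\eqref{eq:sde} have absolutely continuous laws at positive times, so they spend zero time in $\Sigma$.

The vector $\tau_i=J_1n_i$ is a unit tangent to $e_i$, and $w_i=n_i+a\tau_i$. We use the coordinates
\begin{equation}
z=u_i(z)\tau_i+q_i(z)w_i,\qquad u_i(z)=\langle\tau_i-an_i,z\rangle,\qquad q_i(z)=\langle n_i,z\rangle,\qquad s_i=u_i/q_i.
\end{equation}
Thus $s_i$ is a coordinate on the projective line, equal to $0$ at $w_i$ and to $\infty$ at $\tau_i$. From $\langle n_j,\tau_i\rangle=-\langle\tau_j,n_i\rangle$ we obtain
\begin{equation}
\label{eq:multiplier}
u_j(\tau_i)=\langle n_i,w_j\rangle\neq0,\qquad u_{i+1}(\tau_i)\,u_i(\tau_{i+1})=\cos^2\xi_i-a^2\sin^2\xi_i.
\end{equation}

Let $\mathcal L$ be the generator of~\eqref{eq:sde}. Its adjoint $\widehat{\mathcal L}$ in $L^2(\pi_\delta)$ is obtained by replacing $a$ with $-a$. The corresponding diffusion $\hX$ is the time reversal of the stationary process. Define $Z_t$ by $\dot Z_t=M(\hX_t)Z_t$ and $Z_0=I$, with $M$ as in~\eqref{eq:linear}. For a set $\I$ of directions, write $\I_t=Z_t\I$.

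In the next three lemmas, Assumptions~\ref{ass:f} and~\ref{ass:a} hold, $\nu$ is any invariant law of $(X_t,\theta_t)$, and $\theta$ is identified with the line it spans. Their proofs are in Appendix~\ref{app:support}.

\begin{lemma}
\label{lem:family}
There is a disintegration $\nu(dx,d\theta)=\pi_\delta(dx)\mu_x(d\theta)$ such that, for every $x\in\R^2$, every Borel set $\I$, and every bounded stopping time $\sigma$ of $\hX$,
\begin{equation}
\label{eq:family}
\mu_x(\I)=\E_x\,\mu_{\hX_\sigma}(\I_\sigma).
\end{equation}
\end{lemma}

Let $G_i$ be the interior of the union of $\C$ and the half strips $E_j$ with $n_j=\pm n_i$. The following estimate plays the role of the H\"older regularity of stationary measures for random matrix products~\cite{Gui}. Here we need constants that depend only weakly on $\delta$.

\begin{lemma}
\label{lem:holder}
There are $c_0>0$ and $\alpha\in(0,1/4]$, independent of $\delta$ and $\nu$, such that for all $y\in\overline{G_i}\cap\C_5$ and all intervals $\I\subset[-c_0,c_0]$,
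$$
\mu_y(s_i\in\I)\leq C\left(\ell^{1/4}|\I|^\alpha+\ep\right).
$$
\end{lemma}

\begin{lemma}
\label{lem:edge}
Suppose that $x\in E_i\cap\C_4$, or that $x\in\C$ is within distance $\ep$ of $e_i$. For every $R>0$,
$$
\mu_x(|s_i|\leq R)\leq C\ell^{1/4}\ep\left(1+\frac{\dd(x)^2}{\ep^2}\right)\left(\frac{R^\alpha}{r(x)}+R+1\right).
$$
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:FK}}
\label{pf:FK}

The drift is Lipschitz and $\langle x,(I+J_a)\nabla V_\delta(x)\rangle\geq|x|^2-C_\delta$. Hence $\sup_t\E|X_t^x|^2<\infty$, and the elliptic diffusion $X$ is positive Harris recurrent. Its unique invariant law is $\pi_\delta$, see~\cite[Lemma~6]{ADW}.

For a unit vector $\theta$ and $\rho>0$, set $z_t=(X_t^{x+\rho\theta}-X_t^x)/\rho$. For $\rho=0$, set $z_t=Y_t\theta$. In both cases, for almost every $t$,
\begin{equation}
\label{eq:z}
\dot z_t=-\overline M(X^x_t,\rho z_t)z_t,\qquad \overline M(x,z):=\int_0^1M(x+uz)\,du.
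\end{equation}
The matrix $\overline M$ is bounded by $C_\delta$, so $e^{-C_\delta t}\leq|z_t|\leq e^{C_\delta t}$. It is continuous at $(x,0)$ for $x\notin\Sigma$. By Gronwall's inequality and dominated convergence, for each fixed $x$, almost surely $z_t$ is continuous in the initial data at every point $(x,\theta,\rho)$. Therefore
\begin{equation}
\label{eq:triple}
\left(X_t,\ z_t/|z_t|,\ \rho|z_t|\right)
\end{equation}
is a Feller process, in the sense that its semigroup preserves bounded continuous functions. For $\rho=0$ it reduces to $(X_t,\theta_t)$.

For $X_0\sim\pi_\delta$, Kingman's theorem gives the limit in~\eqref{eq:linear}, with $\lambda_\delta=\inf_tt^{-1}\E\log\|Y_t\|$. Since $X_1^x$ has a density, the limit is the same for every starting point. Take $\theta_0$ uniform and independent. The mean of $\log|\cos|$ is $-\log2$, so
\begin{equation}
\label{eq:uniform}
\E\log\|Y_t\|-\log2\leq\E\log|Y_t\theta_0|\leq\E\log\|Y_t\|.
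\end{equation}
The middle term is $t\Lambda(\nu_t)$, where $\nu_t$ is the time average of the laws of $(X_s,\theta_s)$ for $s\leq t$. These averages are tight, and their limit points are invariant by the Feller property. The integrand of $\Lambda$ is bounded and is continuous for $x\notin\Sigma$. Any limit point $\nu$ therefore satisfies $\Lambda(\nu)=\lambda_\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

By Lemma~\ref{lem:FK}, it suffices to estimate $\Lambda(\nu)$ for an arbitrary invariant law $\nu$. We do so by measuring tangent vectors in a way that depends on the position.

\paragraph{Norms adapted to the edges.} For $0<k\leq1$, let $\|z\|_{i,k}^2=u_i(z)^2+k^2q_i(z)^2$. For unit $\theta$, put $\varphi_{i,k}(\theta)=\log\|\theta\|_{i,k}$, so that $|\varphi_{i,k}|\leq C+\log(1/k)$. Let $m_{i,k}(x,\theta)$ and $m_0(x,\theta)$ be the derivatives of $\log\|z\|_{i,k}$ and $\log|z|$ along $\dot z=-M(x)z$ at $z=\theta$. On $E_i$, the penalty contributes $0$ to $\dot u_i$ and $-\ep^{-2}q_i$ to $\dot q_i$. Hence
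\begin{equation}
\label{eq:m}
|m_{i,k}|\leq\frac{C\|M(x)\|}{k}\ \text{ everywhere},\qquad m_{i,k}=-\frac1{\ep^2}\frac{k^2}{k^2+s_i^2}+\mathcal O(1/k)\ \text{ on }E_i.
\end{equation}
Since $k^2/(k^2+s^2)=\int_{|s|/k}^\infty2t(1+t^2)^{-2}dt$, Lemma~\ref{lem:edge} gives
\begin{equation}
\label{eq:loss}
\int\frac{k^2}{k^2+s_i^2}\,d\mu_x\leq C\ell^{1/4}\ep\left(1+\frac{\dd^2}{\ep^2}\right)\left(\frac{k^\alpha}r+1\right),\qquad x\in E_i\cap\C_4.
\end{equation}
We use the two values $k=1$ and $k=\kappa:=\ell^{-1/\alpha}\leq\ell^{-4}$.

\paragraph{Weights.} Fix $r_0\leq1/2$ so small that the balls $B(v_i,2r_0)$ are disjoint and each consists of four sectors, belonging to $E_i$, $\C$, $E_{i+1}$, and $F_i$. Use polar coordinates $(r,\phi)$ in this ball, with $\phi=0$ on $e_i$ and $\phi=\xi_i$ on $e_{i+1}$.

Choose a smooth function $H_i(\phi)\in[0,1]$ that equals $0$ on $E_i$, equals $1$ on $E_{i+1}$, and does not depend on $\ep$ on $F_i$. Inside $\C$, let $H_i'$ increase from $0$ to $1/\xi_i+\mathcal O(\ep)$ on $[0,\ep]$, stay constant, and decrease to $0$ on $[\xi_i-\ep,\xi_i]$. In $B(v_i,2r_0)$, set $\tilde h_{i+1}=H_i$, $\tilde h_i=1-H_i$, and $\tilde h_j=0$ for the other indices.

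We use three smooth cutoffs, all functions of $r$ with values in $[0,1]$ and with $j$th derivative $\mathcal O(r^{-j})$. The cutoff $\zeta_\ep$ rises from $0$ to $1$ on $[\ep,2\ep]$, and $\zeta_0$ falls from $1$ to $0$ on $[r_0,2r_0]$. The cutoff $\chi$ equals $1$ on $[2\ep/\kappa,\kappa/2]$ and vanishes outside $[\ep/\kappa,\kappa]$. Finally, fix $h_i^0\in C_c^\infty(\R^2;[0,1])$ equal to $\mathbf 1_{\{i=j\}}$ near $e_j\cap\{r\geq r_0/2\}$ for each $j$. Define
$$
h_i=\zeta_\ep\zeta_0\tilde h_i+(1-\zeta_0)h_i^0,\qquad \Psi(x,\theta)=\sum_ih_i\left[\chi\varphi_{i,\kappa}+(1-\chi)\varphi_{i,1}\right].
$$
Then $h_i=\mathbf 1_{\{i=j\}}$ on $E_j\cap\C_4\cap\{r\geq2\ep\}$. The function $\Psi$ is smooth with compact support. It\^o's formula and stationarity give
\begin{equation}
\label{eq:identity}
\Lambda(\nu)=\int\mathcal L\Psi\,d\nu+\int m\,d\nu,\qquad m:=\sum_ih_i\left[\chi m_{i,\kappa}+(1-\chi)m_{i,1}\right]+\Big(1-\sum_ih_i\Big)m_0,
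\end{equation}
where $\mathcal L$ acts on $x$ only.

\paragraph{The integral of $m$.} We apply~\eqref{eq:density} and~\eqref{eq:m}. On $\C$, we have $|m|\leq C(1+\chi/\kappa)$, and the support of $\chi$ has area $\mathcal O(\kappa^2)$. On $\{r\leq2\ep\}$, and on the cones, where $\dd=r$, we have $|m|\leq C\ep^{-2}(1+r/\ep)$, because $\chi/\kappa\leq r/\ep$. Outside $\C_4$, we have $|m|\leq C\ep^{-2}/\kappa$. Each of these regions contributes $\mathcal O(1)$.

It remains to consider $E_i\cap\C_4\cap\{r\geq2\ep\}$. This set has mass $\mathcal O(\ep)$, so the remainder in~\eqref{eq:m} contributes $\mathcal O(1)$. Split the set into dyadic pieces $\{t\leq r\leq2t\}$. On each piece, $\int(1+\dd^2/\ep^2)\,d\pi_\delta\leq C\ep t$. By~\eqref{eq:loss}, a piece contributes at most $C\ell^{1/4}(\kappa^\alpha+t)$ if $\chi=1$ on it, and at most $C\ell^{1/4}$ otherwise. There are $\mathcal O(\ell)$ pieces of the first kind and $\mathcal O(\log\ell)$ of the second. Since $\kappa^\alpha=1/\ell$,
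\begin{equation}
\label{eq:mint}
\int|m|\,d\nu\leq C\ell^{1/4}\log\ell.
\end{equation}

\paragraph{The integral of $\mathcal L\Psi$.} The weights in $\Psi$ are
$$
h_i\chi=\chi\tilde h_i,\qquad h_i(1-\chi)=(\zeta_\ep\zeta_0-\chi)\tilde h_i+(1-\zeta_0)h_i^0.
$$
The last summand is a fixed smooth function. Its image under $\mathcal L$ is $\mathcal O(1)$ in $L^1(\pi_\delta)$, because $\int\dd\,d\pi_\delta\leq C\ep^2$. Every other summand has the form $\zeta(r)H(\phi)$ near a vertex, and
$$
\mathcal L(\zeta H)=\frac{\zeta H''}{r^2}+H\Delta\zeta-\left\langle(I+J_a)\nabla V_\delta,\nabla(\zeta H)\right\rangle.
$$
All of this is $\mathcal O(1)$ in $L^1(\pi_\delta)$, except the first term on $\C$. Indeed, $\zeta'$ is supported on at most four dyadic annuli, which bounds $H\Delta\zeta$. The part containing $\nabla f$ is $\mathcal O(1/r)$. On a cone, $\zeta H''/r^2$ and the penalty part are $\mathcal O(\ep^{-2})$, and the cone has mass $\mathcal O(\ep^2)$. On a half strip $H$ is constant, and the penalty part is at most $C\ep^{-2}\dd|\zeta'|$, which has integral $\mathcal O(1)$ on each annulus.

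Since $|\varphi_{i,\kappa}|\leq C\log\ell$, these remainders contribute $\mathcal O(\log\ell)$. The terms $\mathbf 1_\C\zeta H''/r^2$ with $\zeta=\zeta_\ep\zeta_0-\chi$ also contribute $\mathcal O(\log\ell)$, because $\varphi_{i,1}$ and $\int|H''|\,d\phi$ are bounded and $\int\zeta\,dr/r=\mathcal O(\log\ell)$. We are left with
\begin{equation}
\label{eq:vertex}
\int\mathcal L\Psi\,d\nu=\sum_i\int_0^{r_0}\!\!\int_0^{\xi_i}\chi(r)H_i''(\phi)\,p_\delta(x)\left[\int(\varphi_{i+1,\kappa}-\varphi_{i,\kappa})\,d\mu_x\right]d\phi\,\frac{dr}r+\mathcal O(\log\ell).
\end{equation}

Let $\phi\in[0,\ep]$ and $\chi(r)\neq0$. Then $x$ is within distance $\ep$ of $e_i$ and $r\geq\ep/\kappa$, so Lemma~\ref{lem:edge} gives $\mu_x(|s_i|\leq\ell)\leq C\ell^{-3}$. If $|s_i|>\ell$, then $\theta=\pm\tau_i+\mathcal O(1/\ell)$. The bracket in~\eqref{eq:vertex} is therefore $\log|u_{i+1}(\tau_i)|+\mathcal O(1/\ell)$. In the same way, it is $-\log|u_i(\tau_{i+1})|+\mathcal O(1/\ell)$ for $\phi\in[\xi_i-\ep,\xi_i]$.

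On these two intervals $H_i''$ has constant sign, with integrals $1/\xi_i+\mathcal O(\ep)$ and $-1/\xi_i+\mathcal O(\ep)$, and it vanishes between them. Moreover, $p_\delta=p(v_i)+\mathcal O(\kappa)$ where the integrand is nonzero, and $\int\chi\,dr/r=\ell+\mathcal O(\log\ell)$. By~\eqref{eq:multiplier},
$$
\int\mathcal L\Psi\,d\nu=\ell\sum_i\frac{p(v_i)}{\xi_i}\log|u_{i+1}(\tau_i)u_i(\tau_{i+1})|+\mathcal O(\log\ell)=2\ell\,\Gamma(a)+\mathcal O(\log\ell).
$$
Combining this with~\eqref{eq:identity}, \eqref{eq:mint}, and $2\ell=\log(2/\delta)$ proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:disc}}
\label{pf:disc}

The proof of Lemma~\ref{lem:FK} applies with $\Sigma$ equal to the unit circle. Take an invariant law with $\Lambda(\nu)=\lambda_\delta$. Identify $\R^2$ with $\mathbb C$, so that $I+J_a$ is multiplication by $\omega=1-\mathrm ia$. Fix $k>0$; constants in this proof may depend on $k$. Define $\gamma$ by $(1+\gamma)/(1-\gamma)=k+\mathrm ia$. Then $|\gamma|<1$, and the real linear map $T_xz=z+\gamma x^2\bar z$ is invertible for $x$ in a neighborhood of $\C$.

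Let $\Psi$ be smooth with compact support and equal to $\log|T_x\theta|$ for $x$ in a smaller neighborhood. As in~\eqref{eq:identity}, stationarity gives $\Lambda(\nu)=\int\Theta\,d\nu+o(1)$. Here the integral is over that neighborhood, and $\Theta$ is $\mathcal L\Psi$ plus the derivative of $\log|T_xz|$ along $\dot z=-M(x)z$. The function $\Psi$ is harmonic in $x$ there, so $\Theta=0$ inside the disc.

Outside the disc, rotation invariance lets us take $x=1+\dd$. With $q=\operatorname{Re}\theta$,
$$
-\ep^2\Theta=\operatorname{Re}\frac{q\,T_x\omega}{T_x\theta}+\dd\,\operatorname{Re}\frac{x^{-1}T_x(\mathrm i\omega)\operatorname{Im}\theta+2\gamma x\omega\bar\theta}{T_x\theta}.
$$
The vectors $T_1\omega=k(1-\gamma)$ and $T_1\mathrm i=\mathrm i(1-\gamma)$ are orthogonal, and $\theta-q\omega\in\mathrm i\R$. The first term is thus at least $cq^2-C|q|\dd$. At $x=1$ and $\theta=\pm\mathrm i$, the coefficient of $\dd$ equals
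$$
\operatorname{Re}\frac{\omega-\gamma\bar\omega-2\gamma\omega}{1-\gamma}=3-\operatorname{Re}\frac2{1-\gamma}=2-k.
$$
Hence $-\ep^2\Theta\geq cq^2+(2-k)\dd-C\dd(|q|+\dd)\geq(2-k)\dd-C\dd^2$. A Gaussian integral gives $\ep^{-2}\int\dd\,d\pi_\delta\to2$ and $\ep^{-2}\int\dd^2\,d\pi_\delta\to0$. Therefore $\limsup\lambda_\delta\leq-2(2-k)$. Now let $k\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:coupling}}
\label{pf:coupling}

We follow the usual route from exponents to the motion of two points~\cite{Bax,FGS}, in a form that needs only~\eqref{eq:z}.

\paragraph{Case $\Gamma(a)<0$.} For small $\delta$ we have $\lambda_\delta<0$. Let $X_0\sim\pi_\delta$ and choose $T$ with $\E\log\|Y_T\|<0$. By dominated convergence, there is $\rho_0>0$ such that $K:=\sup_{\theta,\,\rho\leq\rho_0}|z_T|$ satisfies $\E\log K<0$. Let $K_n$ be the same variable for the time interval $[nT,(n+1)T]$. By the ergodic theorem, $\prod_{j<n}K_j$ tends to zero exponentially. Thus $\rho_*:=\rho_0\inf_{n\geq0}\prod_{j<n}K_j^{-1}$ is positive. By induction on $n$, every solution started within $\rho_*$ of $X_0$ approaches $X$ exponentially fast. In particular, $\PP_x(\rho_*>0)=1$ for almost every $x$.

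Now let $|x|,|y|\leq R$. At time $1$, the two solutions are at most $R':=2Re^{C_\delta}$ apart. Choose a unit ball $B$ whose $R'$ neighborhood lies in the cone $F_1$. On this cone $\langle z,Mz\rangle\geq|z|^2$, so after time $1$ the distance decays at rate at least one while $X^x$ stays in $B$.

Choose $\rho>0$ and a compact set $B'$ of positive area in the interior of $B$, such that $\PP_{x'}(\rho_*>\rho)\geq1/2$ for $x'\in B'$. Choose $t$ with $R'e^{-t}\leq\rho$. By Girsanov's theorem, the probability that $X^x$ stays in $B$ during $[1,1+t]$ and ends in $B'$ is bounded below over $|x|\leq R$. The probability of exponential merging is therefore bounded below over $|x|,|y|\leq R$.

The second moments are bounded in time. By Fatou's lemma, $\liminf_n(|X_n^x|+|X_n^y|)<\infty$ almost surely. Hence the conditional probability of exponential merging, given the past at time $n$, almost surely does not tend to zero. L\'evy's zero--one law proves (a).

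\paragraph{Case $\Gamma(a)>0$.} For small $\delta$, Theorem~\ref{thm:main} gives $\Lambda(\nu)>0$ for every invariant law $\nu$. Write $y=x+\rho\theta$ and consider the empirical measures of the Feller process~\eqref{eq:triple}. By the strong law for bounded martingale differences, almost surely all their weak limit points are invariant. Their first marginals converge almost surely to $\pi_\delta$.

On the event $|X_t^x-X_t^y|\to0$, the empirical measures are tight, and each limit point is carried by $\{\rho=0\}$. It is thus an invariant law $\nu$ of $(X_t,\theta_t)$. By~\eqref{eq:z} and the continuity of $\overline M$ at $(x,0)$ for $x\notin\Sigma$, we get $t^{-1}\log|z_t|\to\Lambda(\nu)>0$ along a subsequence. This contradicts $z_t\to0$, so the event has probability zero.

Finally, by~\eqref{eq:uniform} there are $x'$ and $\theta$ with $\E_{x'}\log|Y_t\theta|\geq\lambda_\delta t-\log2$. Jensen's inequality and the limit $\rho\to0$ give~\eqref{eq:growth}. \qed

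\subsection{Proof of Corollary~\ref{cor:euler}}
\label{pf:euler}

Fix $\delta$. The drift is Lipschitz and dissipative. For small $\eta$, the chain~\eqref{eq:euler} therefore has a unique invariant law, with second moment bounded uniformly in $\eta$. Start from this law with an independent uniform direction $\theta_0$, and let $\theta_{k+1}$ be the direction of $(I-\eta M(x_k))\theta_k$. Let $\nu_\eta$ be the average of the laws of $(x_k,\theta_k)$ over $k<K$. As in~\eqref{eq:uniform}, a sufficiently large $K\geq\eta^{-2}$ gives $|\Lambda(\nu_\eta)-\lambda_{\delta,\eta}|\leq C_\delta\eta$.

The laws $\nu_\eta$ are tight, and $\lfloor t/\eta\rfloor$ steps of the chain change $\nu_\eta$ by $\mathcal O(t\eta)$ in total variation. If $\eta\to0$ and the initial data converge, the Euler path converges locally uniformly to $X$. The Euler direction then converges to $\theta_t$ by the argument of Appendix~\ref{pf:FK}. Hence every limit point $\nu$ of $\nu_\eta$ is invariant for $(X_t,\theta_t)$. Since $\pi_\delta(\Sigma)=0$, we have $\Lambda(\nu_\eta)\to\Lambda(\nu)$ along the corresponding subsequence. Theorem~\ref{thm:main} applies to $\nu$. \qed

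\section{Proof Details of Supporting Lemmas}
\label{app:support}

We use two estimates for $\hX$. First, suppose its drift is bounded by $K$ up to a stopping time $\sigma\leq T$. By Girsanov's theorem and Pinsker's inequality, the stopped path is within total variation distance $K\sqrt T$ of the stopped path of $\hX_0+\sqrt2W$. We call this the cost of passing to Brownian motion.

Second, the function $U=e^{\dd^2/(4\ep^2)}$ has a locally Lipschitz gradient, so It\^o's formula applies to it. Almost everywhere,
$$
\widehat{\mathcal L}U\leq\frac1{\ep^2}\left(C-\frac{\dd^2}{8\ep^2}\right)U\leq\frac C{\ep^2}.
$$
For $k\in\{4,5\}$ and $x\in\C_k$, optional stopping gives
\begin{equation}
\label{eq:depth}
\PP_x\left(\hX\text{ reaches }\partial\C_{k+1}\text{ by time }1/\ep\right)\leq\ep^{(k+1)^2/4}\left(\ep^{-k^2/4}+C\ep^{-3}\right)\leq C\ep^2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:family}}

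Take any disintegration $\mu^0_x$ of $\nu$. For $t>0$ and every $x$, set $\mu_x^t(\I)=\E_x\mu^0_{\hX_t}(\I_t)$. In the stationary process, the conditional probability of $\theta_t\in\I$ given $(X_s)_{s\leq t}$ is $\mu^0_{X_0}(Y_t^{-1}\I)$. Reversing the path turns $X_0$ into $\hX_t$ and $Y_t^{-1}$ into $Z_t$. Hence $\mu_x^t=\mu_x^0$ for almost every $x$.

The law of $\hX_t$ has a density, so the Markov property gives
$$
\mu_x^{t+s}(\I)=\E_x\mu^s_{\hX_t}(\I_t)=\mu_x^t(\I)\qquad\text{for every }x.
$$
Thus $\mu_x:=\mu_x^t$ does not depend on $t>0$, and it satisfies~\eqref{eq:family} for all $x$ at deterministic times. Applying this at a time $t\geq\sigma$ and using the strong Markov property at $\sigma$ gives the general case. \qed

\subsection{Proof of Lemma~\ref{lem:holder}}

We drop the index $i$ and identify directions with their coordinate $s$. Under $Z_t$, this coordinate solves
\begin{equation}
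\label{eq:riccati}
\dot s=g(\hX_t,s)+\ep^{-2}b(\hX_t,s).
\end{equation}
Both $g$ and $b$ have the form $u(Az)-s\,q(Az)$ with $z=w+s\tau$. For $g$ we take $A=(I+J_a)\nabla^2f(x)$, and for $b$ we take $A=(I+J_a)\Pi(x)$. They are quadratic in $s$ with bounded coefficients. The coefficients of $g$ are Lipschitz in $x$, and those of $b$ are constant on each cell. In $G$, we have $b=0$ inside $\C$ and $b=-s$ outside $\C$.

The sides of $G$ are the edges not parallel to $e$ and the lateral rays of its half strips. Across a side with unit normal $n'$, the matrix $\Pi$ jumps by $\pm n'n'^\top$. Therefore $b(\cdot,0)$ jumps by
$$
\pm\langle n',w\rangle\,u\big((I+J_a)n'\big)=\pm(1+a^2)\langle n',w\rangle\langle n',\tau\rangle.
$$
On an edge this is nonzero by Assumption~\ref{ass:a}. On a ray $n'=\pm\tau$, and it equals $\pm(1+a^2)a\neq0$. Choose $c_0$ so that every jump of $b(\cdot,s)$ has size at least $c$ for $|s|\leq4c_0$. Below, $\beta$ is smaller than a fixed constant; for larger $\beta$ the bounds are trivial.

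\paragraph{Step 1: points of $\partial G$ away from the vertices.} Let $y\in\partial G\cap\C_6$ with $r(y)\geq\ep\beta$, and let $\I\subset[-4c_0,4c_0]$ with $|\I|\leq2\beta^5$. Apply~\eqref{eq:family} at time $T=\ep^2\beta^4$. The ball $B(y,c\ep\beta)$ meets two cells, separated by a line through $y$. The drift in this ball is at most $C\sqrt\ell/\ep$, so passing to Brownian motion costs $C\sqrt\ell\beta^2$. Brownian motion leaves the ball by time $T$ with probability at most $C\beta^2$.

If the path stays in the ball, solutions of~\eqref{eq:riccati} started in $\I$ move by at most $C\beta^4$. Freezing the coefficients shows that $\I_T$ lies within $C\beta^5$ of $s_*+c_*\beta^4O$. Here $s_*$ and $c_*$ are deterministic, $|c_*|\geq c$, and $O$ is the fraction of time spent on one side of the line.

Let $LT$ be the time of the last visit to the line before $T$. By L\'evy's theorems~\cite{RY}, $L$ has the arcsine law, and the fraction of time that a Brownian bridge is positive is uniform. So, given $L$ and the endpoint $y'$ of the path, $O$ is uniform on an interval of length $L$. Any fixed $s$ is then within $C\beta^5$ of $s_*+c_*\beta^4O$ with conditional probability at most $C\beta/L$. Integrating over $\mu_{y'}(ds)$ gives
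$$
\mu_y(\I)\leq C\sqrt\ell\beta^2+\E\min\{1,C\beta/L\}\leq C\sqrt{\ell\beta}.
$$

\paragraph{Step 2: all points of $\partial G$.} Let $y\in\partial G$ with $r(y)<\ep\beta$, and let $\I\subset[-3c_0,3c_0]$ with $|\I|\leq\beta^5$. The point $y$ lies on a side of $G$ issuing from the nearest vertex. Consider the half line that runs along this side, starting at distance $\ep\beta$ from the vertex. Stop on hitting it, on leaving $B(y,\ep)$, or at time $\ep^2\beta$.

Passing to Brownian motion costs $C\sqrt\beta$, and leaving the ball has probability at most $C\beta$. The hitting time of a half line by planar Brownian motion has finite moments of every order below $1/4$~\cite{Spi}. By scaling, it exceeds $\ep^2\beta$ with probability at most $C\beta^{1/5}$. Until we stop, the interval moves by at most $C\beta$ and its length at most doubles. Step~1 thus applies at the hitting point. Together, the two steps give
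\begin{equation}
\label{eq:boundary}
\mu_y(\I)\leq C\sqrt\ell\,|\I|^{1/25},\qquad y\in\partial G\cap\C_6,\quad\I\subset[-3c_0,3c_0].
\end{equation}

\paragraph{Step 3: interior points where $f$ turns the direction.} Let $\I\subset[-3c_0,3c_0]$ with $|\I|\leq\beta^3$. Suppose that for some $s\in\I$,
\begin{equation}
\label{eq:good}
B(y,\beta)\subset\C\qquad\text{and}\qquad|g(y,s)|\geq\sqrt\beta.
\end{equation}
Stop at the exit time $\sigma$ from this ball or at time $\beta^{7/4}$. Passing to Brownian motion costs $C\beta^{7/8}$, and then $\sigma>\beta^{7/4}$ has probability at most $C\beta^{1/4}$. Otherwise $\I_\sigma$ lies within $C\beta^{11/4}$ of $s+g(y,s)\sigma$. For Brownian motion, $\sigma$ is independent of the exit point and has density at most $C\beta^{-2}$. Integrating as in Step~1,
\begin{equation}
\label{eq:interior}
\mu_y(\I)\leq C\beta^{1/4}+C\beta^{11/4-1/2-2}\leq C\beta^{1/4}.
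\end{equation}

\paragraph{Step 4: general starting points.} Let $y\in\overline G\cap\C_5$, and let $\sigma_0$ be the hitting time of $\partial G\cup\partial\C_6$. The linear form $\hat u(x)=\langle\tau+an,x\rangle$ vanishes on $(I-J_a)n$, so the penalty does not affect $\hat u(\hX_t)$ before $\sigma_0$. This process is a Brownian motion with bounded drift that remains in a bounded interval. Together with~\eqref{eq:depth}, this gives
\begin{equation}
\label{eq:exit}
\PP_y(\sigma_0\geq t)\leq Ce^{-ct},\qquad\PP_y(\hX_{\sigma_0}\notin\partial G)\leq C\ep^2.
\end{equation}
Fix an interior point $o$ of $\C$. In $G$, the penalty contributes at most $-c\ep^{-2}\dd$ to the drift of $\langle n,\hX_t-o\rangle^2$. It\^o's formula gives $\ep^{-2}\E_y\int_0^{\sigma_0}\dd(\hX_t)\,dt\leq C$, so the drift of $\hX$ up to $\sigma_0$ has bounded expected total variation. By Tanaka's formula, the expected local times of each $\langle n_j,\hX\rangle$ are bounded uniformly in the level. Consequently,
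\begin{equation}
\label{eq:layer}
\E_y\int_0^{\sigma_0}\mathbf 1\{\hX_t\in\C,\ \operatorname{dist}(\hX_t,\partial\C)\leq\beta\}\,dt\leq C\beta.
\end{equation}

Let $\I\subset[-c_0,c_0]$ have length $\beta^4$, and let $s_t$ solve~\eqref{eq:riccati} from a point of $\I$. Let $\sigma$ be the first of four times: $\sigma_0$, the first time $(\hX_t,s_t)$ satisfies~\eqref{eq:good}, the first time $|s_t|=2c_0$, and $T=c_1\log(1/\beta)$. Since $\partial_sb\leq0$ in $G$, a small choice of $c_1$ ensures that $|\I_t|\leq e^{Ct}\beta^4\leq\beta^3$ and $\I_t\subset[-3c_0,3c_0]$ for $t\leq\sigma$.

By~\eqref{eq:exit}, $\sigma=T$ has probability at most $C\beta^c$. Next, suppose $t<\sigma$ and $|s_t|\geq c_0$. The derivative of $|s_t|$ is then negative outside $\C$, at most $C$ in the layer of~\eqref{eq:layer}, and at most $\sqrt\beta$ in the rest of $\C$. Since $T\sqrt\beta$ is small, reaching $2c_0$ requires time at least $c$ in the layer. This has probability at most $C\beta$.

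In the two remaining cases, \eqref{eq:boundary} or~\eqref{eq:interior} applies to $\mu_{\hX_\sigma}(\I_\sigma)$, except with probability $C\ep^2$. By~\eqref{eq:family}, for some $\alpha\in(0,1/4]$,
$$
\mu_y(\I)\leq C\left(\sqrt\ell\,|\I|^{2\alpha}+\ep^2\right).
$$
The lemma follows from $\mu_y(\I)\leq\mu_y(\I)^{1/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:edge}}

We keep the notation of the preceding proof. Let $Q(y)$ be the signed distance to the line containing $e$, positive on $E$, with positive and negative parts $Q_\pm\geq0$. Put $P(y)=\hat u(y-x)$ and
$$
\beta=c_2\min\{r(x),(1+R)^{-1/2}\},
$$
where $c_2$ is a small constant. If $\beta\leq\ep+\dd(x)$, set $\sigma=0$. Otherwise, let $\sigma$ be the first time that $\max\{|P(\hX_t)|,|Q(\hX_t)|,\sqrt t\}=\beta$. In this case the parallelogram $\{|P|,|Q|\leq\beta\}$ contains $x$ and lies in $\C\cup E$, and $\dd=Q_+$ on it. We first prove that
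\begin{equation}
\label{eq:killing}
\E_xe^{-\alpha A_\sigma}\leq\frac{C\ep}\beta\left(1+\frac{\dd(x)^2}{\ep^2}\right),\qquad A_t:=\frac1{\ep^2}\int_0^t\mathbf 1\{Q(\hX_s)>0\}\,ds.
\end{equation}

This is immediate when $\beta\leq\ep+\dd(x)$. Otherwise, put $K=2+a^2$ and
$$
\Phi(t,y)=\frac{t+P^2+Q_+^2-KQ_-^2}{\beta^2}+\frac{K+1}\beta\left(K'\ep+\ep e^{-Q_+/\ep}+Q_-\right).
$$
This function has a Lipschitz gradient. On the parallelogram it is at least $(t+P^2+Q^2)/\beta^2$, so $\Phi(\sigma,\hX_\sigma)\geq1$. In the coordinates $(P,Q)$, the penalty part of $\widehat{\mathcal L}$ is $-\ep^{-2}Q_+\partial_Q$. Hence, for small $c_2$ and large $K'$,
\begin{align*}
(\partial_t+\widehat{\mathcal L})\Phi&\leq\beta^{-2}\left(1+2(1+a^2)-2K+C\beta\right)\leq0&&\text{on }\{Q<0\},\\
(\partial_t+\widehat{\mathcal L})\Phi&\leq\frac C{\beta\ep}\leq\frac\alpha{\ep^2}\Phi&&\text{on }\{Q>0\}.
\end{align*}
Thus $e^{-\alpha A_t}\Phi(t,\hX_t)$ is a supermartingale up to $\sigma$. Since $Q_-(x)\leq\ep<\beta$, we have $\Phi(0,x)\leq\dd(x)^2/\beta^2+C\ep/\beta$, and~\eqref{eq:killing} follows.

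Now take $\I=[-R,R]$. Before $\sigma$ we have $b=-s\mathbf 1_{\{Q>0\}}$, $|g|\leq C(1+s^2)$, and $|\partial_sg|\leq C(1+|s|)$. Since $\sigma\leq c_2^2/(1+R)$, solutions of~\eqref{eq:riccati} started in $\I$ satisfy $|s|\leq2R+1$ up to $\sigma$, and the solution started at $0$ stays in $[-c_0/2,c_0/2]$. It follows that $|\I_\sigma|\leq CRe^{-A_\sigma}$.

By~\eqref{eq:depth}, $\hX_\sigma\in\overline G\cap\C_5$ except with probability $C\ep^2$. Lemma~\ref{lem:holder} then applies to $\I_\sigma$ if $|\I_\sigma|\leq c_0/2$, and its bound is trivial otherwise. By~\eqref{eq:family},
$$
\mu_x(|s|\leq R)\leq C\left(\ell^{1/4}R^\alpha\,\E_xe^{-\alpha A_\sigma}+\ep\right).
$$
The lemma follows from~\eqref{eq:killing} and $R^\alpha/\beta\leq C(R^\alpha/r(x)+R+1)$. \qed

\end{document}
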